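# THE SHARP COST OF DERIVING CONFIDENCE INTERVALS FOR THE MEAN FROM DISTRIBUTION-FREE CONFIDENCE REGIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given i.i.d. observations from a distribution $F$ on $[0,1]$, every distribution-free confidence region for $F$, based on the spacings of the order statistics, induces a conservative interval for the mean. Romano and Wolf showed that no such interval is asymptotically efficient at all $F$. We ask how close it can come. The attainable limiting half-lengths are characterized by one condition on the Brownian bridge. At any fixed level, every sequence of regions has distributions with arbitrarily small standard deviation $\sigma$ at which the normal quantile is replaced by more than
$$\sqrt{2\log(1/\sigma)}+\sqrt{\tfrac32\log\log\log(1/\sigma)}.$$
If $3/2$ is increased by any amount, one sequence of regions meets this bound at all $F$ with small $\sigma$. The exact boundary is given by an integral test. For confidence bands, the best worst-case multiplier is larger by a factor asymptotic to $\sqrt{\log\log(1/\sigma)}$. The leading term for general regions is also sharp over samples of size $n$ whose standard deviation is of larger order than $n^{-1/2}\log n$.

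*Key words and phrases.* Confidence bands, convex minorant, efficiency, integral test, simultaneous inference.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with c.d.f. $F$ in the class $\mathbf F_0$ of all distributions on $[0,1]$. Write $\mu(F)$ for the mean and $\sigma(F)$ for the standard deviation, and fix $\alpha\in(0,1)$. An interval $I_n=[L_n,U_n]$ is *conservative* if it covers $\mu(F)$ with probability at least $1-\alpha$ for every $F$ and $n$. Put $D_n=n^{1/2}(U_n-L_n)/2$, and let $a(F)$ be the smallest $a\in[0,\infty]$ such that $P_F\{D_n\le a+\varepsilon\}\to1$ for all $\varepsilon>0$. Romano and Wolf (2000) proved that conservative intervals satisfy $a(F)\ge z_{1-\alpha/2}\sigma(F)$. They also constructed one that is *efficient*, meaning that equality holds.

An older approach is to build a confidence set for $F$ and report the means of its members. Anderson (1967) did this with the Kolmogorov–Smirnov band, and Gasko (1991) gave the general form. Let $\Sigma_n$ be the simplex of probability vectors $\pi=(\pi_0,\dots,\pi_n)$, and put $u_i(\pi)=\pi_0+\dots+\pi_{i-1}$. A *region* is a Borel set $S_n\subset\Sigma_n$ whose probability under the uniform distribution, called its content, is at least $1-\alpha$.

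Let $x_1\le\dots\le x_n$ be the ordered data, with $x_0=0$ and $x_{n+1}=1$. Retain $F$ if $F(x_i-)\le u_i(\pi)\le F(x_i)$ for all $1\le i\le n$ and some $\pi\in S_n$; the left limits only serve to accommodate atoms. The smallest closed interval containing the retained means has endpoints
$$L_n=\inf_{\pi\in S_n}\sum_{i=0}^n\pi_ix_i,\qquad U_n=\sup_{\pi\in S_n}\sum_{i=0}^n\pi_ix_{i+1}.\tag{1.1}$$
We call it the *induced interval*.

The attraction of this method is that it is valid on all measurement scales at once. Write $X_i=Q(\xi_i)$, where $Q$ is the quantile function of $F$ and the $\xi_i$ are uniform. The spacings of the $\xi_i$ are uniform on $\Sigma_n$. On the event that they fall in $S_n$, monotonicity gives:
$$\text{for every nondecreasing }g:[0,1]\to[0,1],\text{ the interval induced by }g(X_1),\dots,g(X_n)\text{ covers }\textstyle\int g\,dF.\tag{1.2}$$
Romano and Wolf (2000, Proposition 3.2) used two such scales, $x$ and $x^2$, to show that no sequence of regions is efficient at all $F$. Their argument does not say how large the loss is. It leaves open that a well-chosen region might be within 20%, or at least within a fixed factor, of efficiency at every $F$.

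The question of this paper is how small $a(F)/\sigma(F)$ can be made by the choice of region. It cannot be bounded, and we determine its best possible growth. As $\tau\to0$, its worst case over $\sigma(F)\ge\tau$ behaves as follows.

| Method | Worst-case $a(F)/\sigma(F)$, to leading order |
|---|---|
| Anderson's interval | constant$/\tau$ |
| Best confidence band | $\sqrt{2\log(1/\tau)\log\log(1/\tau)}$ |
| Best region | $\sqrt{2\log(1/\tau)}$ |
| Efficient interval | $z_{1-\alpha/2}$ |

The two middle rows are proved here. For regions we also find the order of the remainder, and an integral test for what can be achieved at all small $\sigma$ simultaneously.

Earlier work comes from three directions. First, Owen (1995) and Dümbgen and Wellner (2023) designed bands that are narrow in the tails. Theorem 3.1 shows what this can achieve for the mean, and that bands are not the best regions.

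Second, the interval of Gaffke (2005) and Learned-Miller and Thomas (2020) uses quantiles of the sums in (1.1). It is now known to be conservative [Vlassis and Thomas (2026)] and efficient [Ming et al. (2026)]. In effect it chooses the region after seeing the data. By Remark 2.1, it cannot have the simultaneous coverage (1.2).

Third, maximizing a standardized contrast over monotone scores is classical in order restricted inference; see Robertson, Wright and Dykstra (1988). Giné and Koltchinskii (2006) bounded empirical processes indexed by monotone functions of small norm, with unspecified constants and logarithmic factors. The closest probabilistic results are those of Groeneboom and Pyke (1983) and Groeneboom (1983). They proved asymptotic normality of the squared norm of the slope of a concave majorant, with mean $\log n$ and variance $3\log n$. Our constants originate in their computation, and Lemma 2.1 develops it into an almost sure expansion for a constrained extremal problem. We know of no earlier determination of the best length of induced intervals.

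Section 2 derives the lower bound, and Section 3 treats bands. Section 4 constructs regions that attain the lower bound. Section 5 gives bounds over individual samples, and Section 6 lists some open points. The two Gaussian lemmas are proved in the Appendix.

## 2. An asymptotic lower bound

For $b\in C[0,1]$ and $F\in\mathbf F_0$, define
$$\langle b,F\rangle=\int_0^1b(F(x))\,dx.$$
This is 1-Lipschitz in $b$ for the sup norm, and continuous in $F$ under weak convergence. If $b$ is absolutely continuous and $b(0)=b(1)=0$, Fubini's theorem gives
$$\langle b,F\rangle=-\int_0^1\{Q(u)-\mu(F)\}\,b'(u)\,du.\tag{2.1}$$

For $\pi\in\Sigma_n$, let $\beta_\pi$ be the linear interpolation of the values $\beta_\pi(i/n)=n^{1/2}\{u_i(\pi)-i/n\}$, $0\le i\le n$. Let $\hat F_n$ be the empirical c.d.f. Summation by parts gives
$$\sum_{i=0}^n\pi_ix_{i+1}-\bar x=-n^{-1/2}\langle\beta_\pi,\hat F_n\rangle,\qquad\sum_{i=0}^n\pi_ix_i-\bar x=-\sum_{i=1}^n\Big(u_i-\frac{i-1}n\Big)(x_i-x_{i-1}).\tag{2.2}$$
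The two left sides differ by at most $\max_i\pi_i$.

For uniform $\pi$, the function $\beta_\pi$ is the uniform quantile process. It converges in law in $C[0,1]$ to a Brownian bridge $B$. Set $G(F)=\langle B,F\rangle$. By Hoeffding's covariance formula, $G$ is a centered Gaussian process with
$$\operatorname{Cov}\{G(F_1),G(F_2)\}=\operatorname{Cov}\{Q_1(\xi),Q_2(\xi)\},$$
where $Q_j$ is the quantile function of $F_j$ and $\xi$ is uniform.

Call $A:\mathbf F_0\to[0,\infty]$ *attainable* if some sequence of regions has $a(F)\le A(F)$ for all $F$. Define the closed set
$$K_A=\{b\in C[0,1]:|\langle b,F\rangle|\le A(F)\text{ for all }F\in\mathbf F_0\}.$$

**THEOREM 2.1.** *If $A$ is attainable, then $P\{B\in K_A\}\ge1-\alpha$.*

PROOF. Since $C[0,1]$ is separable, countably many of the constraints define $K_A$. It therefore suffices to treat finitely many $F_1,\dots,F_m$, each with $A(F_j)<\infty$.

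Let $Y_1,\dots,Y_n$ be i.i.d. from a law $P$ on $[0,1]$, and put $\psi_j(P)=\int Q_j\,dP$. Let $T_{n,j}$ be the midpoint of the interval induced by $Q_j(Y_1),\dots,Q_j(Y_n)$. By (1.2), these $m$ intervals cover their targets simultaneously with probability at least $1-\alpha$.

Fix $\varepsilon>0$. When $P$ is uniform, $Q_j(Y_i)$ has law $F_j$. So, with probability tending to one, the $j$th half-length is at most $n^{-1/2}\{A(F_j)+\varepsilon\}$ for every $j$. By contiguity, this remains true under the law $P_{n,f}$ with density $1+n^{-1/2}f$, for any bounded $f$ with $\int f=0$. Hence
$$\limsup_{n\to\infty}P^n_{n,f}\{n^{1/2}|T_{n,j}-\psi_j(P_{n,f})|>A(F_j)+\varepsilon\text{ for some }j\}\le\alpha.\tag{2.3}$$

We now use the local asymptotic minimax theorem [van der Vaart (1998), Theorem 25.21]. For a subconvex loss, it states that the supremum, over finite sets of such $f$, of the limit inferior of the maximum risk is at least the expected loss of a centered normal vector. That vector has the covariance of the efficient influence functions, which here are $Q_j-\mu(F_j)$. It is thus distributed as $(G(F_j))_{j\le m}$.

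The indicator of the complement of a closed centered box is subconvex. So (2.3) implies
$$P\{|G(F_j)|\le A(F_j)+\varepsilon\text{ for all }j\}\ge1-\alpha.$$
Let $\varepsilon\downarrow0$. □

REMARK 2.1. This is a multivariate form of the argument for Theorem 2.1 of Romano and Wolf (2000). It uses only simultaneous coverage. It therefore applies to any system of intervals for the quantities $\int g\,dP$, $g$ nondecreasing, with simultaneous level $1-\alpha$ under every $P$. One then reads $a(F)$ as the limiting half-length for $g=Q$ under the uniform law.

A first consequence strengthens their Proposition 3.2.

**COROLLARY 2.1.** *Suppose a sequence of regions is efficient at one nondegenerate $F_1$. Then $a(F_2)=\infty$ for every nondegenerate $F_2$ that is not an increasing affine image of $F_1$.*

PROOF. The pair $(G(F_1),G(F_2))$ has a positive density. Also, $|G(F_1)|\le z_{1-\alpha/2}\sigma(F_1)$ has probability exactly $1-\alpha$. Any finite bound on $|G(F_2)|$ would lower that probability. □

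To go further we need the size of $G(F)/\sigma(F)$. For nondegenerate $F$, let
$$\lambda(F)=E_F|X_1-\mu(F)|^3/\sigma^3(F)$$
be the Berry–Esseen ratio. On $\mathbf F_0$ we have $1\le\lambda(F)\le1/\sigma(F)$. For $t\ge1$, define
$$\Gamma(t)=\sup_{\sigma(F)\ge e^{-t}}\frac{G(F)}{\sigma(F)},\qquad\Lambda(t)=\sup_{\lambda(F)\le e^t}\frac{G(F)}{\sigma(F)},$$
so that $\Gamma\le\Lambda$.

**LEMMA 2.1.** *On a suitable probability space there is a standard Brownian motion $\widetilde W$ such that, almost surely as $t\to\infty$, each of $\Gamma(t)$ and $\Lambda(t)$ equals*
$$\sqrt{2t}+\frac{\sqrt3}2\,\frac{\widetilde W(t)}{\sqrt t}+O\Big(\frac{\log t}{\sqrt t}\Big).$$

For a positive, continuous, nondecreasing function $h$ on $[1,\infty)$, put
$$k_h(t)=\sqrt{2t}+\frac{\sqrt3}2h(t),\qquad J(h)=\int_1^\infty\frac{h(t)}t\,e^{-h^2(t)/2}\,dt.$$

**LEMMA 2.2.** *If $J(h)=\infty$, then almost surely $\Gamma(t)>k_h(t)$ for arbitrarily large $t$. If $J(h)<\infty$, then almost surely $\Lambda(t)\le k_h(t)$ for all large $t$.*

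Both lemmas are proved in the Appendix.

**THEOREM 2.2.** *Suppose $J(h)=\infty$. For every sequence of regions, there are distributions $F$ with smooth positive densities and arbitrarily small $\sigma(F)$ such that*
$$a(F)>\sigma(F)\,k_h\big(\log(1/\sigma(F))\big).$$

PROOF. Suppose the reverse inequality holds for all such $F$ with $\sigma(F)<e^{-t_1}$. Smooth positive densities are weakly dense in $\mathbf F_0$. By Theorem 2.1 and continuity, with probability at least $1-\alpha$,
$$G(F)\le\sigma(F)\,k_h\big(\log(1/\sigma(F))\big)\quad\text{whenever }0<\sigma(F)<e^{-t_1}.$$
On this event, $\Gamma(t)\le\max\{k_h(t),\,e^{t_1}\sup|B|\}$. The maximum equals $k_h(t)$ for large $t$, which contradicts Lemma 2.2. □

REMARK 2.2. If $h^2(t)=c\log\log t$ for large $t$, then $J(h)=\infty$ exactly when $c\le2$. The choice $c=2$ gives the lower bound stated in the abstract.

## 3. The further cost of using a band

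A *band* is a region of the form
$$\{\pi:l_i\le u_i(\pi)\le r_i,\ 1\le i\le n\},$$
where $l_i$ and $r_i$ may depend on $n$. Anderson's region is an example. For bands, unlike general regions, there is an explicit family of least favorable distributions.

Put $s(u)=\frac12\log\{u/(1-u)\}$ and $w_0(u)=\{u(1-u)\}^{1/2}$. With $s=s(u)$,
$$w_0(u)=\frac1{2\cosh s},\qquad w_0'(u)=-\sinh s,\qquad du=\frac{ds}{2\cosh^2s}.$$
The process $Y(s(u))=B(u)/w_0(u)$ is stationary Gaussian with covariance $e^{-|s-s'|}$.

For a positive integer $T$, let $F_T$ be the law of
$$\frac12+\frac{\sinh\big((-T)\vee s(\xi)\wedge T\big)}{2\sinh T}.$$
This is Student's distribution with two degrees of freedom, Winsorized and rescaled to $[0,1]$. We have $\int_{|s|\le T}\sinh^2s\,du=T-\tanh T$, and the two atoms add at most $1/2$ to this integral. Therefore
$$\sigma^2(F_T)=\frac{T+O(1)}{(2\sinh T)^2},\qquad\log(1/\sigma(F_T))\sim T.\tag{3.1}$$

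**THEOREM 3.1.** *Let $R(\sigma)=\sigma\{2\log(1/\sigma)\log\log(1/\sigma)\}^{1/2}$.*

(i) *As $T\to\infty$, we have $a(F_T)\ge(1-o(1))R(\sigma(F_T))$, uniformly over all sequences of bands.*

(ii) *There is a sequence of bands with $a(F)\le(1+o(1))R(\sigma(F))$, uniformly over nondegenerate $F$ as $\sigma(F)\to0$.*

PROOF. (i) Without changing the band, we may take $l_i$ and $r_i$ to be nondecreasing in $i$ and to lie in $[0,1]$. Each of the two sequences is then $(u_i(\pi))$ for some $\pi$ in the band. Put $w_n(0)=0$ and $w_n(i/n)=n^{1/2}(r_i-l_i)/2$. By (1.1) and (2.2),
$$D_n\ge\int_0^1w_n(\hat F_n(x))\,dx.\tag{3.2}$$

Fix $\delta\in(0,1)$ and set $\theta=(1-\delta)(2\log T)^{1/2}$. Divide $[-T,T)$ into $2T$ unit cells. Call a cell *narrow* if it contains a point $s(i/n)$ with $w_n(i/n)\le\theta w_0(i/n)$. We claim that, if $T\ge T_0(\alpha,\delta)$, fewer than $\delta T$ cells are narrow for all large $n$.

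Suppose not, and choose an integer $p$ with $e^{-p}\le\delta$. For infinitely many $n$, we can select $m=\lceil\delta T/(p+1)\rceil$ narrow cells whose indices agree modulo $p+1$. Along a subsequence, the corresponding points $s(i/n)$ converge to limits $s_1,\dots,s_m$ that are at least $p$ apart.

The vector of the $m$ values $\beta_\pi(i/n)/w_0(i/n)$ lies, with probability at least $1-\alpha$, in a nonrandom box with sides at most $2\theta$. It converges in law to $(Y(s_j))_{j\le m}$. The limit has a density, so the convergence is uniform over boxes. By Anderson's (1955) inequality, centering a box at the origin does not decrease its probability under a centered Gaussian law. Hence
$$1-\alpha\le P\Big\{\max_j|Y(s_j)|\le\theta\Big\}\le P\Big\{\delta^{1/2}Z_0+(1-\delta)^{1/2}\max_{1\le j\le m}Z_j\le\theta\Big\},$$
where the $Z_j$ are independent standard normal. The second step is Slepian's (1962) inequality, since all correlations are at most $\delta$.

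As $T\to\infty$, the ratio $\max_jZ_j/(2\log T)^{1/2}$ tends to one in probability. Since $(1-\delta)^{1/2}>1-\delta$, the right side tends to zero. This proves the claim.

Now pass to a subsequence on which the set of narrow cells is constant. Let $O$ be the union of the interiors of the other cells; its measure is at least $(2-\delta)T$. By (3.2), the Glivenko–Cantelli theorem and Fatou's lemma, almost surely under $F_T$ along this subsequence,
$$\liminf D_n\ge\theta\int_0^1w_0(F_T(x))\,1\{s(F_T(x))\in O\}\,dx\ge\frac{\theta(2-\delta)T}{4\sinh T}.$$
The last step uses the substitution $x=\frac12+\sinh s/(2\sinh T)$. Combine this with (3.1), and let $T\to\infty$ and then $\delta\downarrow0$.

(ii) The band we use follows the law of the iterated logarithm, as do those of Dümbgen and Wellner (2023). For $s\ge0$, let
$$\psi(s)=c+\{2\log(e+s)+4\log\log(e+s)\}^{1/2}.$$
The process $Y$ has the law of $e^{-s}\widetilde W(e^{2s})$. Apply Kolmogorov's test, recalled in the Appendix, to the four processes $\pm Y(\pm s)$. It shows that, for $c$ large enough,
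$$P\{|Y(s)|\le\psi(|s|)\text{ for all }s\}>1-\alpha.$$

The function $w(u)=w_0(u)\psi(|s(u)|)$ extends continuously to $[0,1]$. Take the band $|\beta_\pi(i/n)|\le w(i/n)+\varepsilon_n$, where $\varepsilon_n\ge0$ is the smallest value that gives content at least $1-\alpha$. Weak convergence of $\beta_\pi$ gives $\varepsilon_n\to0$. By (2.2) and uniform continuity of $w$, we have $D_n\le\langle w,\hat F_n\rangle+o(1)$. Thus $a(F)\le\langle w,F\rangle$.

Write $\sigma=\sigma(F)$ and $T=\log(1/\sigma)$. Where $|s(u)|\le T$, we have $w\le\psi(T)w_0$. Elsewhere, $w\le\sup_{s\ge T}e^{-s}\psi(s)=O(\sigma\psi(T))$. By (2.1), the Cauchy–Schwarz inequality on $\{|s|\le T\}$, and the bound $|Q-\mu|\le1$ on its complement,
$$\langle w_0,F\rangle=\int_0^1(Q-\mu)\sinh s\,du\le\sigma T^{1/2}+\frac1{\cosh T}\le\sigma(T^{1/2}+2).$$
Hence $a(F)\le\sigma\psi(T)\{T^{1/2}+O(1)\}$. Finally, $\psi(T)\sim(2\log T)^{1/2}$. □

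## 4. An optimal construction

We first show that the condition of Theorem 2.1 is also sufficient. No regularity of $A$ is needed.

**THEOREM 4.1.** *A function $A:\mathbf F_0\to[0,\infty]$ is attainable if and only if $P\{B\in K_A\}\ge1-\alpha$.*

PROOF. Only sufficiency remains. Let
$$\Delta(b)=\sup_F\big(|\langle b,F\rangle|-A(F)\big)_+.$$
This function is finite and 1-Lipschitz, and its zero set is $K_A$.

For each $\varepsilon>0$ we have $P\{\Delta(B)<\varepsilon\}>1-\alpha$. Indeed, the support of $B$ is the connected space of continuous functions vanishing at 0 and 1, and $\Delta(0)=0$. Either $\Delta$ vanishes on this space, or it takes values in $(0,\varepsilon)$ on a nonempty relatively open subset, which has positive probability.

Define
$$M_n(\pi)=\max\Big\{\Delta(\beta_\pi),\ n^{1/2}\max_i\pi_i,\ \sup_{|u-v|\le n^{-1/4}}|\beta_\pi(u)-\beta_\pi(v)|\Big\}.$$
Let $\varepsilon_n$ be the $1-\alpha$ quantile of $M_n$ under the uniform law, and set $S_n=\{M_n\le\varepsilon_n\}$. This is a region for every $n$.

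The second and third entries of the maximum tend to zero in probability, the third by tightness of $\beta_\pi$. So $M_n$ converges in law to $\Delta(B)$, and $\varepsilon_n\to0$.

Under $F$, the event $\sup|\hat F_n-F|\le n^{-1/4}$ has probability tending to one. On this event, every $\pi\in S_n$ satisfies
$$|\langle\beta_\pi,\hat F_n\rangle|\le|\langle\beta_\pi,F\rangle|+\varepsilon_n\le A(F)+2\varepsilon_n.$$
By (2.2), the induced interval then lies within $\bar X_n\pm n^{-1/2}\{A(F)+3\varepsilon_n\}$. □

REMARK 4.1. In particular, a region can be made efficient at any one prescribed distribution, at the cost described in Corollary 2.1. This gives a precise form to Gasko's suggestion of tuning the region to a chosen $F$. By Theorem 3.1(i), no band can be tuned to $F_T$ in this way when $T$ is large.

The next theorem is the converse of Theorem 2.2. It is somewhat stronger than a converse, since it replaces $1/\sigma(F)$ by the smaller, scale-free quantity $\lambda(F)$.

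**THEOREM 4.2.** *Suppose $J(h)<\infty$. There are a constant $t_0=t_0(\alpha,h)$ and a sequence of regions such that, for every nondegenerate $F$,*
$$a(F)\le A_h(F):=\sigma(F)\,k_h\big(t_0\vee\log\lambda(F)\big).\tag{4.1}$$
*In particular, $a(F)\le\sigma(F)\,k_h(\log(1/\sigma(F)))$ whenever $0<\sigma(F)\le e^{-t_0}$.*

PROOF. Apply Lemma 2.2 to $B$ and to $-B$. For $t_0$ large enough, the event
$$\sup_{\lambda(F)\le e^t}|G(F)|/\sigma(F)\le k_h(t)\quad\text{for all }t\ge t_0$$
has probability greater than $1-\alpha$. For degenerate $F$ we have $G(F)=0$, and we set $A_h(F)=0$. Then $P\{B\in K_{A_h}\}>1-\alpha$, and Theorem 4.1 applies. □

Thus the multiplier $k_h(\log(1/\sigma))$ can be achieved at all small $\sigma$ if and only if $J(h)<\infty$. If a lower bound on $\sigma$ is specified in advance, the triple logarithm disappears. For $0<\tau<1/2$, define
$$\kappa_\alpha(\tau)=\inf_{(S_n)}\ \sup_{\sigma(F)\ge\tau}\frac{a(F)}{\sigma(F)}.$$

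**COROLLARY 4.1.** *The infimum is attained, and $\kappa_\alpha(\tau)$ is the $1-\alpha$ quantile of $\sup_{\sigma(F)\ge\tau}|G(F)|/\sigma(F)$. As $\tau\to0$,*
$$\frac{\sqrt3}2z_{1-\alpha}-o(1)\le\kappa_\alpha(\tau)-\sqrt{2\log(1/\tau)}\le\frac{\sqrt3}2z_{1-\alpha/2}+o(1).\tag{4.2}$$

PROOF. For the first assertion, apply Theorem 4.1 with $A(F)=\kappa\sigma(F)$ when $\sigma(F)\ge\tau$, and $A(F)=\infty$ otherwise. With $t=\log(1/\tau)$, the supremum is the larger of $\Gamma(t)$ and its counterpart for $-B$. By Lemma 2.1, each of these, less $\sqrt{2t}$, converges in law to $N(0,3/4)$. One of them gives the lower bound, and Bonferroni's inequality gives the upper bound. □

## 5. Some finite sample bounds

So far $n$ has tended to infinity before $\sigma$ tends to zero. We now show that the same cost appears when the two limits are taken together. An induced interval is a deterministic function of the sample, so the results can be stated sample by sample.

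Write $F_x$ for the empirical c.d.f. of a sample $x\in[0,1]^n$, and $D_n(x)$ for the corresponding value of $D_n$. Define
$$\kappa_{n,\alpha}(\tau)=\inf_{S_n}\ \sup_{x:\,\sigma(F_x)\ge\tau}\frac{D_n(x)}{\sigma(F_x)}.$$

**THEOREM 5.1.** (i) *Suppose $J(h)<\infty$, and let $A_h$ be as in Theorem 4.2. There is $C=C(\alpha,h)$ such that, for each $n\ge2$, some region induces at every sample $x$ an interval contained in*
$$\bar x\pm\Big\{\frac{A_h(F_x)}{n^{1/2}}+\frac{C\log n}n\Big\}.$$

(ii) *If $\tau_n\to0$ and $\tau_nn^{1/2}/\log n\to\infty$, then (4.2) holds with $\tau=\tau_n$ and with $\kappa_{n,\alpha}(\tau_n)$ in place of $\kappa_\alpha(\tau)$.*

PROOF. Csörgő and Révész (1978) coupled the uniform quantile process with a Brownian bridge so that their sup distance is at most $c\,n^{-1/2}\log n$, outside an event whose probability tends to zero. Here $c$ is an absolute constant. Also,
$$P\{\max_i\pi_i>2n^{-1}\log n\}\le(n+1)/n^2.$$
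So there are $\eta_n=O(n^{-1/2}\log n)$ and $\delta_n\to0$ such that, with probability at least $1-\delta_n$,
$$\max_{0\le i\le n}|\beta_\pi(i/n)-B(i/n)|\le\eta_n\quad\text{and}\quad n^{1/2}\max_i\pi_i\le\eta_n.\tag{5.1}$$

For any $A$, let $S_n(A)$ consist of those $\pi$ for which $n^{1/2}\max_i\pi_i\le\eta_n$ and
$$|\langle\beta_\pi,F_x\rangle|\le A(F_x)+\eta_n\quad\text{for all }x.$$
Each $F_x$ takes only the values $i/n$. So (5.1) shows that $S_n(A)$ has content at least $P\{B\in K_A\}-\delta_n$. By (2.2), its induced interval lies within $\bar x\pm n^{-1/2}\{A(F_x)+2\eta_n\}$.

Taking $A=A_h$ proves (i) for large $n$. For the remaining $n$, use $\Sigma_n$ and enlarge $C$.

For the upper bound in (ii), fix $\alpha'<\alpha$. Take $A(F)=\kappa_{\alpha'}(\tau_n)\sigma(F)$ when $\sigma(F)\ge\tau_n$, and $A(F)=\infty$ otherwise. Then $\kappa_{n,\alpha}(\tau_n)\le\kappa_{\alpha'}(\tau_n)+2\eta_n/\tau_n$ for large $n$. Now use (4.2) and $\eta_n/\tau_n\to0$, and let $\alpha'\uparrow\alpha$.

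For the lower bound, suppose a region has $D_n(x)\le\kappa\sigma(F_x)$ whenever $\sigma(F_x)\ge\tau_n$. We may assume $\kappa\le\log n$, since otherwise there is nothing to prove. By (2.2) and (5.1), with probability at least $1-\alpha-\delta_n$, every such $G(F_x)$ lies in a nonrandom interval of half-length $\kappa\sigma(F_x)+\eta_n$. Center these intervals by Anderson's inequality, finitely many at a time, and use separability as in Theorem 2.1. This gives
$$P\{|G(F_x)|\le\kappa\sigma(F_x)+\eta_n\text{ whenever }\sigma(F_x)\ge\tau_n\}\ge1-\alpha-\delta_n.$$

Given $F$ with $\sigma(F)\ge2\tau_n$, take $x_i=Q((i-\frac12)/n)$, so that $\sup|F_x-F|\le1/n$. Then $|\sigma^2(F_x)-\sigma^2(F)|\le3/n$ [Romano and Wolf (2000), Lemma 4.2]. Hence $\sigma(F_x)/\sigma(F)=1+o(\log^{-2}n)$, uniformly in $F$. By Lévy's modulus of continuity, again uniformly in $F$,
$$|G(F)-G(F_x)|=O_P\big((n^{-1}\log n)^{1/2}\big)=o_P(\tau_n).$$
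It follows that $\Gamma(\log(1/(2\tau_n)))\le\kappa+o(1)$ with probability at least $1-\alpha-o(1)$. Lemma 2.1 now gives the lower bound in (4.2). □

REMARK 5.1. By (1.2), part (i) is an empirical Bernstein inequality that holds simultaneously for all nondecreasing $g:[0,1]\to[0,1]$, under every $F$. Taking $\tau_n=n^{-1/2}\log^2n$ in part (ii) shows that every region has samples at which the multiplier of the standard error is at least $(1-o(1))\sqrt{\log n}$.

## 6. Conclusions and open problems

An interval induced by a distribution-free region answers the question about the mean on every monotone scale at once. We have found the worst-case cost of this property. To leading order, the best region needs $2\log(1/\sigma)/z_{1-\alpha/2}^2$ times as many observations as an efficient interval. The best band needs a further factor $\log\log(1/\sigma)$. For the regions of Theorem 4.2, the cost stays bounded on every class with bounded Berry–Esseen ratio.

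Some points remain open. The constant term in (4.2) is only located between two values; identifying it calls for the joint behavior of the convex minorant and concave majorant of one Brownian path. The constants $t_0$ and $C$ are not explicit, and we make no claim about numerical performance at moderate sample sizes. It would also be useful to know the corresponding cost in two-sample problems.

## APPENDIX

**Proof of Lemma 2.1.** Write $B(u)=uW(1)-W(u)$, where $W$ is a Brownian motion on $[0,1]$. Let $\check W$ be the greatest convex minorant of $W$, and let $d=\check W'$. The function $d$ is nondecreasing, and $H=\int_0^1|d|$ is finite.

Since $\check W\le W$, with equality at 0 and 1, formula (2.1) gives
$$G(F)\le\int_0^1\{Q(u)-\mu(F)\}\,d(u)\,du.\tag{A.1}$$
Equality holds when $Q$ is almost everywhere a nondecreasing function of $d$. Indeed, every value of $F$ is then 0, 1, or a point at which $\check W$ is not locally linear, and $\check W=W$ at all such points.

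Define
$$V(t)=\int_0^1d^2\,1\{|d|\le e^t\}\,du.$$
We first expand $V$, and then bound $\Lambda$ from above and $\Gamma$ from below in terms of it.

*Step 1: expansion of $V$.* We use the following result [Groeneboom (1983); Pitman and Uribe Bravo (2012)]. Run a Brownian motion up to an independent standard exponential time $\zeta$. Its convex minorant consists of countably many linear pieces. If their lengths are $\ell_j$ and their increments are $\ell_j^{1/2}Z_j$, then the pairs $(\ell_j,Z_j)$ form a Poisson process with intensity $\ell^{-1}e^{-\ell}\phi(z)\,d\ell\,dz$, where $\phi$ is the standard normal density.

Apply this to $\zeta^{1/2}W(\cdot/\zeta)$. The $j$th piece of $\check W$ has length $\ell_j/\zeta$ and slope $Z_j(\zeta/\ell_j)^{1/2}$. With $y_j=\log(|Z_j|\ell_j^{-1/2})$, it follows that
$$V(t)=\sum_jZ_j^2\,1\{y_j\le t-\tfrac12\log\zeta\}.$$
The pairs $(y_j,Z_j)$ form a Poisson process with intensity $2\exp(-z^2e^{-2y})\phi(z)\,dy\,dz$.

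The mass of this intensity on $\{y\le0\}$ is $2\int_{-\infty}^0(1+2e^{-2y})^{-1/2}dy<\infty$. On $\{y>0\}$, it falls short of $2\phi(z)\,dy\,dz$ by a total mass of at most one. So deleting and adding finitely many points gives
$$V(t)=N(t-\tfrac12\log\zeta)+O(1)\quad\text{almost surely},$$
where $N$ is a compound Poisson process with rate 2 and $\chi_1^2$ jumps.

The variable $N(1)$ has mean 2, variance 6 and a finite moment generating function near zero. By Komlós, Major and Tusnády (1976), there is a Brownian motion $\widetilde W$, on an enlarged space, such that
$$N(m)=2m+\sqrt6\,\widetilde W(m)+O(\log m)$$
almost surely along the integers. The process $N$ is monotone. By the Borel–Cantelli lemma, the increments of $\widetilde W$ within distance $5\log t$ of $t$ are almost surely $O(\log t)$. Hence
$$V(t')=2t+\sqrt6\,\widetilde W(t)+O(\log t)\quad\text{uniformly for }t\le t'\le t+4\log t.$$
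Since $\widetilde W(t)^2=O(t\log t)$, taking square roots gives, in the same range,
$$V(t')^{1/2}=\sqrt{2t}+\frac{\sqrt3}2\frac{\widetilde W(t)}{\sqrt t}+O\Big(\frac{\log t}{\sqrt t}\Big).\tag{A.2}$$

*Step 2: upper bound.* Suppose $\lambda(F)\le e^t$, and put $t'=t+4\log t$. The function $(Q-\mu)/\sigma$ has $L^2$ norm one and $L^3$ norm at most $e^{t/3}$. Split (A.1) according to whether $|d|\le e^{t'}$. The Cauchy–Schwarz and Hölder inequalities give
$$\Lambda(t)\le V(t')^{1/2}+e^{t/3}\Big(\int_0^1|d|^{3/2}\,1\{|d|>e^{t'}\}\,du\Big)^{2/3}.$$
Because $V(y)=O(y)$, the integral equals
$$\int_{(t',\infty)}e^{-y/2}\,dV(y)\le\frac12\int_{t'}^\infty e^{-y/2}V(y)\,dy=O(te^{-t'/2}).$$
Therefore
$$\Lambda(t)\le V(t')^{1/2}+O(t^{-2/3}).\tag{A.3}$$

*Step 3: lower bound.* Let $d_t=(-e^t)\vee d\wedge e^t$. Put $m_t=\int d_t$ and $v_t^2=\int(d_t-m_t)^2$. Then $|m_t|\le H$ and $v_t^2\ge V(t)-H^2$.

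Let $F$ have quantile function $(1+e^{-t}d_t)/2$. It belongs to $\mathbf F_0$, and $\sigma(F)=e^{-t}v_t/2\ge e^{-t}$ for large $t$. Equality holds in (A.1) for this $F$. Since $d_td\ge d_t^2$ and $|m_t\int d|\le H^2$,
$$\Gamma(t)\ge\frac1{v_t}\int_0^1(d_t-m_t)\,d\,du\ge v_t-\frac{H^2}{v_t}\ge V(t)^{1/2}-O(t^{-1/2}).\tag{A.4}$$
The lemma follows from (A.2), (A.3), (A.4) and $\Gamma\le\Lambda$. □

**Proof of Lemma 2.2.** Kolmogorov's test [Itô and McKean (1965)] applies to continuous nondecreasing $h$ that are eventually positive. It states that the event
$$\{\widetilde W(t)\le t^{1/2}h(t)\text{ for all large }t\}$$
has probability one if $J(h)$ converges at infinity, and probability zero otherwise. We only need to absorb the remainder in Lemma 2.1.

Suppose $J(h)=\infty$. If $h$ is bounded, the law of the iterated logarithm gives the result. Otherwise, $h_1=h+1/h$ is eventually nondecreasing and satisfies $h_1^2\le h^2+3$. So its integral also diverges, and $t^{-1/2}\widetilde W(t)>h_1(t)$ for arbitrarily large $t$. At such $t$, the law of the iterated logarithm eventually forces $h(t)\le\log t$. The margin $1/h(t)$ then exceeds the remainder, and $\Gamma(t)>k_h(t)$.

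Suppose $J(h)<\infty$. Then $h\to\infty$, and $h_2=h-t^{-1/4}$ is nondecreasing and eventually positive. Where $h\le t^{1/4}$, the integrand for $h_2$ is at most $e$ times that for $h$. Elsewhere, $h_2\ge t^{1/4}-1$, and the contribution to the integral is finite. Thus $t^{-1/2}\widetilde W(t)\le h(t)-t^{-1/4}$ for all large $t$. The margin $t^{-1/4}$ exceeds the remainder, so eventually $\Lambda(t)\le k_h(t)$. □
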